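\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\ARL}{\operatorname{ARL}}

\begin{document}
\pagestyle{plain}
\title{Minimax sequential kernel detection under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel control charts are often applied to time series about which little is known
beyond a mixing rate and a bound on the tails. We ask which average run length to a
false alarm can be guaranteed on this information, and which kernel detects a given
drift soonest subject to the guarantee. For polynomial rates of strong mixing we
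determine the guaranteed run length up to a factor $1+o(1)$. For light tails it depends
on the kernel only through L\'evy's concentration function, and the asymptotically
minimax linear filter is a comb, which adds up local means taken far apart and ignores
the data in between. The same comb serves all increasing drifts. Under Cram\'er's
condition and for drifts of bounded size, the uniform kernel is minimax. The
time-reversed drift, which is the usual recommendation, is minimax when only the
variance is bounded and the drift is steep.
\end{abstract}

\maketitle

\section*{Introduction}

A control chart has to react quickly when the mean of a process starts to drift, and it
has to remain silent for a long time otherwise. The second requirement is usually stated
as a lower bound on the average run length (ARL) to a false alarm. Charts can be
compared by their delays only after they have been calibrated to the same bound.

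Calibration is difficult for dependent data. In quality control, a batch of raw material
or a spell of unusual temperature may shift many successive measurements although the
machine is in order. Financial and physiological series show similar episodes. Such
episodes are too rare to be modelled from a training sample, but they can be the main
source of false alarms. One may therefore assume only a bound on the decay of dependence
and a bound on the tails, and require the ARL to be large for every error process which
obeys them.

We work with the model
$$
  Y_n = m_n + \epsilon_n, \qquad n = 1,2,\dots,
$$
where $\{\epsilon_n\}$ is stationary, centered and strongly mixing. The drift $m_n$
vanishes before a change-point $q$ and is proportional to $m_0([n-q]/h)$ afterwards.
A kernel chart signals as soon as a moving average with weights $K(j/h)/h$ leaves a
fixed band.

The delay of such charts, divided by $h$, was studied by Brodsky and Darkhovsky (1993)
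for a jump. Steland (2005a) treated general shapes $m_0$, for errors with a polynomial
mixing rate which satisfy Cram\'er's condition, and proposed the time reversal of $m_0$
as the optimal kernel; see Steland (2005b) for random walks. His argument rests on the
Cauchy--Schwarz inequality, and so in effect compares kernels of equal $L_2$ norm. This
is the natural calibration for independent Gaussian errors. Steland (2003) optimizes
instead over kernels with values in $[0,1]$ under moment constraints. In these papers the
normalization of the kernel is chosen beforehand, and the dependence of the errors does
not enter the optimization.

For a known time series model, Apley and Chin (2007) optimize a linear filter numerically
at a fixed ARL, and Schmid and Okhrin (2003) compare the run lengths of such filters for
Gaussian processes. Skipping observations is a known practical remedy for
autocorrelation (Costa and Castagliola, 2011). Robust matched filters, surveyed by Kassam
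and Poor (1985), protect the signal-to-noise ratio against an uncertain spectrum. Under
mixing conditions alone, lower bounds for the ARL of a CUSUM chart were given by Chen,
Gupta, Sun and Shroff (2023). Bounds for kernel charts follow from the deviation
inequalities of Bosq (1996), Rio (2000), and Merlev\`ede, Peligrad and Rio (2011).
For polynomial rates, Dedecker, Gou\"ezel and Merlev\`ede (2018) give lower bounds of
matching order for sums of bounded variables. Results on the order cannot rank kernels,
however, since at a polynomial mixing rate the kernel affects only the constant.

The present paper finds this constant and solves the resulting optimization problem.
As far as we know, neither question has been considered before. In the worst case a false
alarm is caused by a single burst of the errors. The mixing rate limits how often a burst
of a given length can occur, and the tail bound limits its height. What matters is
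therefore the largest weight which the kernel puts on an interval of a certain length $L$,
determined by the required ARL. Weight placed farther than $L$ from all other weight costs
nothing asymptotically. For light tails this leads to a comb with equal teeth at the lags
$0,L,2L,\dots$, and for strictly increasing drifts starting at zero the comb is the only
solution. If the drift is so small that it must be followed for much longer than $L$, the
uniform kernel does equally well.

All limits are taken as the required ARL tends to infinity, and the least favorable error
process may depend on that requirement. The competitors are linear filters with arbitrary
real weights. Nothing is claimed about nonlinear rules. In one case, a moment condition
combined with a slow drift, we obtain the optimum only among non-increasing kernels.

Section~\ref{defs} introduces the rules and the classes of errors.
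Section~\ref{Asymptotics} determines the guaranteed run length, and
Section~\ref{Optimal} derives the minimax kernels. Section~\ref{Examples} compares them
with the usual kernels.

\section{Kernel detection rules and assumptions}
\label{defs}

A \emph{linear rule} with real weights $w_0,w_1,\dots$ is the stopping time
$$
  N = \inf\Bigl\{ n \ge 1 : \Bigl| \sum_{i=1}^n w_{n-i} Y_i \Bigr| > 1 \Bigr\}.
$$
We put $w_j=0$ for $j<0$. Let $\calK$ be the set of right-continuous functions
$K:\R\to[0,\infty)$ of bounded variation which are not identically zero and vanish
outside some interval $[0,S)$. With $K_h(z)=K(z/h)/h$, the \emph{kernel rule} with
threshold $c>0$ is
$$
  N_h(K,c) = \inf\{ n \ge 1 : |\widehat m_{nh}| > c \}, \qquad
  \widehat m_{nh} = \sum_{i=1}^n K_h(n-i) Y_i .
$$
Only one half of a symmetric kernel acts on the data, and its total mass can be absorbed
in $c$. We therefore impose neither symmetry nor $\int K=1$.

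Fix $\kappa,r>0$ and let $a(x)=\kappa x^{-r}$. We denote by $\calP$ the set of laws of all
strictly stationary centered sequences $\{\epsilon_n:n\in\Z\}$ which satisfy
$$
  \alpha(k) = \sup |P(F\cap G)-P(F)P(G)| \le a(k), \qquad k \ge 1,
$$
the supremum being over $F\in\sigma(\epsilon_n:n\le0)$ and $G\in\sigma(\epsilon_n:n\ge k)$,
and one fixed condition from the following list.
\begin{itemize}
\item[(B)] Bounded errors: $|\epsilon_0|\le1$.
\item[(C)] Cram\'er's condition: $Ee^{|\epsilon_0|}\le C_0$, where $C_0>1$ is given.
\item[(M)] A moment condition: $E|\epsilon_0|^p\le1$, where $1<p<\infty$ is given.
\end{itemize}
Under (B) and (C) we put $p=\infty$. In all cases $1/p+1/p'=1$.
The \emph{guaranteed run length} of a rule is
$$
  \ARL(N) = \inf_{P\in\calP} E_P N, \qquad \text{computed for } Y_n=\epsilon_n .
$$

Two functions fix the scales of the problem. The first is
\begin{equation}
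\label{DefA}
  A(x) = \max_{g>0} \frac{x-g}{a(g)} = \frac{\gamma\, x^{r+1}}{\kappa},
  \qquad \gamma = \frac{r^r}{(r+1)^{r+1}},
\end{equation}
the maximum being attained at $g=rx/(r+1)$. It will turn out to be the shortest possible
mean time between bursts of length $x$. The second is the height which bursts of that
length and frequency can have,
$$
  u(x) = \begin{cases}
    1 & \text{under (B)},\\
    \log(A(x)/x) & \text{under (C)},\\
    (A(x)/x)^{1/p} & \text{under (M)}.
  \end{cases}
$$
Thresholds and drifts will be fixed multiples of a level $v$, and run lengths will be of
order $A(L)$. We let $h\to\infty$ under one of two scalings.
\begin{itemize}
\item[(S1)] Any of (B), (C), (M) holds, $v=u(h)$ and $L=h$.
\item[(S2)] Condition (C) holds, $v=1$ and $L=h/(r\log h)$. Here $Lu(L)\sim h$.
\end{itemize}
As usual, $\sim$ means that the ratio tends to $1$. The framework of Steland (2005a), with
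a fixed threshold and a drift of fixed size, corresponds to (S2), and to (S1) under (B).

Finally, for $K\in\calK$ define
$$
  Q(x) = \sup_{t} \Bigl( \int_t^{t+x} K(z)^{p'} dz \Bigr)^{1/p'}, \qquad
  Q_h(d) = \max_{I} \Bigl( \frac1h \sum_{j\in I} K(j/h)^{p'} \Bigr)^{1/p'},
$$
where $I$ ranges over the sets of $d$ consecutive integers. For $p=\infty$, $Q$ is
L\'evy's concentration function of $K$. It is always continuous and non-decreasing,
vanishes only at $0$, and is constant on $[S,\infty)$. Since $K^{p'}$ has bounded variation,
\begin{equation}
\label{Riemann}
  \sup_d |Q_h(d)-Q(d/h)| \to 0 .
\end{equation}

\section{Asymptotics for the guaranteed run length}
\label{Asymptotics}

In this section $K\in\calK$ and $c>0$ are fixed, $Y_n=\epsilon_n$, and $N_h=N_h(K,cv)$. Put
$$
  b=\lfloor L/\log L\rfloor, \qquad T=b\lceil L^{r/8}\rceil ,
$$
so that $h=o(T)$ and $T=o(A(L))$. The first lemma shows that up to time $T$ all errors
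which matter lie in one interval, whose length is controlled by the mixing rate without
loss of a constant.

\begin{lemma}
\label{Local}
There is a random interval $J\subset\{1,\dots,T\}$, possibly empty, such that the
following holds uniformly in $P\in\calP$.
\begin{itemize}
\item[(i)] For some non-random $e_h\to0$,
$$
  \max_{n\le T}\Bigl|\sum_{1\le i\le T,\ i\notin J}K_h(n-i)\epsilon_i\Bigr| \le e_h v .
$$
\item[(ii)] $P(J\ne\emptyset)\to0$.
\item[(iii)] For every $g>0$, the number $|J|$ of points of $J$ satisfies
$$
  E(|J|/L-g)_+ \le (\gamma g^{-r}+o(1))\, T/A(L).
$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta=1/\log L$ and $C_1=1+\sup_{\calP}E|\epsilon_0|$. Divide $\{1,\dots,T\}$ into
blocks of length $b$. Call a block $I$ \emph{bad} if
$$
  \Bigl|\sum_{i\in I}\epsilon_i\Bigr|>\eta vb \qquad\text{or}\qquad
  \sum_{i\in I}|\epsilon_i|>C_1vb ,
$$
and let $J$ be the smallest interval containing all bad blocks.

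Fix $n$ and write $k_i=K([n-i]/h)$. If $I$ is not bad, then
$$
  \Bigl|\sum_{i\in I}k_i\epsilon_i\Bigr|
  \le \eta vb\max_I k_i + C_1vb\,(\max_I k_i-\min_I k_i).
$$
Only $O(h/b)$ blocks carry non-zero weights, and the oscillations add up to at most the
total variation of $K$. This proves (i) with $e_h=O(\eta+b/h)$.

We claim that for large $L$ each block is bad with probability at most $L^{-3r/4}$.
Under (M), a bad block has $b^{-1}\sum_I|\epsilon_i|>\eta v$. By the inequalities of Jensen
and Markov this has probability at most $(\eta v)^{-p}=O(L^{-r}\log^pL)$.
Under (B) and (C) we have $v\ge1$ for large $L$. It then suffices to bound the probability
that the block average of $\epsilon_i$, or of $|\epsilon_i|$, differs from its expectation by
more than $\eta$. Truncate these variables at $\log^2L$. This changes the block with
probability $O(Le^{-\log^2L})$ and the expectations by $o(\eta)$. Now use Theorem~1.3 of
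Bosq (1996): for centered $X_i$ with $|X_i|\le B$, any $\delta>0$ and any integer
$1\le k\le b/2$,
$$
  P\Bigl(\Bigl|\sum_{i=1}^bX_i\Bigr|>b\delta\Bigr)
  \le 4e^{-\delta^2k/(8B^2)}+22(1+4B/\delta)^{1/2}\,k\,\alpha(\lfloor b/(2k)\rfloor).
$$
For $B=2\log^2L$, $\delta=\eta/2$ and $k=\lceil\log^8L\rceil$ the right side is at most
$L^{-r}$ times a power of $\log L$. The claim follows. It gives
$P(J\ne\emptyset)\le2L^{-5r/8}$, and hence (ii).

For (iii) let $k=\lfloor gL\rfloor-2b$, so that $k\sim gL$. For $1\le s\le T$ let $F_s$ be
the event that both $[1,s]$ and $[s+k,T]$ contain a bad block. Then
$$
  P(F_s)\le a(k)+P(J\ne\emptyset)^2=(1+o(1))\,a(gL).
$$
If $J=[i_1,i_2]$, then $F_s$ occurs whenever $i_1+b-1\le s\le i_2-b+1-k$. Hence
$\sum_s\eins(F_s)\ge(|J|-gL)_+$. Take expectations and use $a(gL)/L=\gamma g^{-r}/A(L)$.
\end{proof}

The passage from the horizon $T$ to the ARL uses the blocking argument of extreme value
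theory (Loynes, 1965).

\begin{lemma}
\label{Blocks}
Let $\lambda>0$. If $\sup_{\calP}P(N_h\le T)\le(\lambda+o(1))T/A(L)$, then
$$
  \liminf_{h\to\infty} \ARL(N_h)/A(L)\ge1/\lambda .
$$
\end{lemma}

\begin{proof}
Let $\theta\sim\lambda T/A(L)$ be the assumed upper bound, $W=\lceil Sh\rceil$ and
$T'=T-W$. Divide the time axis into stretches of length $T'$. The sequence
$\widehat m_{nh}$, $n>W$, is stationary. Therefore, in each stretch the threshold is
exceeded with probability at most $\theta$.

Fix an integer $l\ge2$ and form groups of $l$ successive stretches. Let $G_j$ be the event
of an exceedance in one of the first $l-1$ stretches of group $j$. Then $P(G_j)\le l\theta$,
and successive $G_j$ depend on errors at least $T-2W\ge L$ apart. Applying the mixing
inequality $k-1$ times, and allowing for the $k$ omitted stretches, we get
$$
  P(N_h>klT')\ge(1-l\theta)^k-ka(L)-k\theta .
$$
Take $k=\lceil t/(l\theta)\rceil$ with $t>0$. Since $\theta\to0$ and
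$a(L)/\theta=O(L/T)\to0$, the right side tends to $e^{-t}-t/l$. As $l$ is arbitrary,
$\liminf_h\inf_{\calP}P(N_h>tT'/\theta)\ge e^{-t}$. Integrate over $t$ and apply Fatou's lemma.
\end{proof}

The least favorable errors consist of rare bursts. Long excursions are a familiar source of
extremal examples under mixing conditions, see Doukhan, Massart and Rio (1994). We need a
version with exact constants which works against every linear rule.

\begin{lemma}
\label{Bursts}
Let $y^{(j)}=(y^{(j)}_0,\dots,y^{(j)}_{d_j-1})$, $j=1,\dots,l$, be real vectors and
$\lambda_j>0$. Put $\lambda=\sum\lambda_j$, and let $W\ge\max d_j$ be an integer with
$\lambda W\le1/2$. There is a stationary centered sequence $\{\epsilon_n\}$, taking only
the values $0$ and $\pm y^{(j)}_t$, with the following properties.
\begin{itemize}
\item[(i)] $\alpha(k)\le\sum_j\lambda_j(d_j-k)_+$ for all $k\ge1$.
\item[(ii)] $E\Phi(|\epsilon_0|)\le\sum_j\lambda_j\sum_t\Phi(|y^{(j)}_t|)$ for every
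$\Phi\ge0$ with $\Phi(0)=0$.
\item[(iii)] Let $N$ be a linear rule such that for each $j$ there is an $n_j\le W$ with
$|\sum_tw_{n_j-t}\,y^{(j)}_t|>1$. Then $EN\le(1+\lambda W)(1+8\lambda W)/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi_i$, $i\in\Z$, be independent with $P(\xi_i=j)=P(\xi_i=-j)=\lambda_j/2$ and
$P(\xi_i=0)=1-\lambda$. If $\xi_i=\pm j$, we say that a burst starts at $i$ and covers the
times $i,\dots,i+d_j-1$. Put $\epsilon_n=0$ if $n$ is not covered. Otherwise put
$\epsilon_n=\pm y^{(j)}_{n-i}$, where $\xi_i=\pm j$ belongs to the latest burst covering $n$.
The sequence is stationary and symmetric, and (ii) is immediate.

Let $F$ and $G$ be as in the definition of $\alpha(k)$. Let $G'$ be the event which
corresponds to $G$ when all $\xi_i$ with $i\le0$ are replaced by $0$. It is independent of
$F$, so
$$
  |P(F\cap G)-P(F)P(G)|=|E(\eins_F-P(F))(\eins_G-\eins_{G'})|\le P(\eins_G\ne\eins_{G'}).
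$$
The indicators differ only if a burst starting at some $i\le0$ covers $k$. This gives (i).

For (iii) divide the positive times into cycles. A cycle lasts until a burst starts and then
for $W$ further steps. Its length is independent of the past and has mean $1/\lambda+W$.
With probability at least $1-\lambda W$ it contains no second start. In that case, if the
burst has type $j$, the filter takes the value $Z\pm z_j$ exactly $n_j$ steps after the
start. Here $|z_j|>1$, the sign is that of the burst, and $Z$ does not depend on this sign.
At least one sign gives $|Z\pm z_j|>1$. So, given the past, every cycle contains an
exceedance with probability at least $1/4$. In the first cycle $Z=0$ unless a burst starting
at some $i\le0$ covers time $1$. The first cycle thus fails with probability at most
$2\lambda W$, and the expected number of cycles needed is at most $1+8\lambda W$.
Wald's identity completes the proof.
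\end{proof}

The guaranteed run length can now be computed. Under (M), let $\Lambda$ be the supremum of
the total masses of all measures $\pi$ on $(0,\infty)$ which satisfy
\begin{equation}
\label{LP}
  \int(x-g)_+\,\pi(dx)\le\gamma g^{-r}\quad(\forall g>0),
  \qquad \int\Bigl(\frac{c}{Q(x)}\Bigr)^p\pi(dx)\le1 .
\end{equation}
Note that $0<\Lambda\le(Q(S)/c)^p$.

\begin{theorem}
\label{MainARL}
Let $K\in\calK$, $c>0$ and $N_h=N_h(K,cv)$.
\begin{itemize}
\item[(i)] Assume {\rm(S1)} with {\rm(B)} or {\rm(C)}. For $x>0$,
$$
  \liminf_{h\to\infty}\frac{\ARL(N_h)}{A(xh)}\ge1 \ \text{ if } Q(x)<c, \qquad
  \limsup_{h\to\infty}\frac{\ARL(N_h)}{A(xh)}\le1 \ \text{ if } Q(x)>c .
$$
In particular, if the equation $Q(\ell)=c$ has a unique solution, then
$$
  \ARL(N_h)\sim A(\ell h)=\frac{r^r}{(r+1)^{r+1}}\,\frac{(\ell h)^{r+1}}{\kappa}.
$$
\item[(ii)] Assume {\rm(S2)}. Then
$$
  \ARL(N_h)\sim\frac{r^r}{(r+1)^{r+1}}\,\frac1\kappa
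  \Bigl(\frac{ch}{r\|K\|_\infty\log h}\Bigr)^{r+1}.
$$
\item[(iii)] Assume {\rm(S1)} with {\rm(M)}. Then $\ARL(N_h)\sim A(h)/\Lambda$.
If $K$ is non-increasing on $[0,\infty)$, this equals $A(\ell h)$, where $\ell$ is the unique
solution of $\ell^{(r+1)/p}Q(\ell)=c$.
\end{itemize}
\end{theorem}

\begin{remark}
Part {\rm(ii)} is the setting of Steland (2005a). Two kernels with the same threshold give
the same guarantee there precisely when they have the same maximum. Their $L_1$ and $L_2$
norms play no role, and neither does $C_0$.
\end{remark}

\begin{proof}
\emph{Lower bounds.} By Lemma~\ref{Local}(i), on the event $\{N_h\le T\}$ we have
\begin{equation}
\label{Alarm}
  \sum_{i\in J}K_h(N_h-i)|\epsilon_i|>(c-e_h)v .
\end{equation}
Under (B) the left side is at most $Q_h(|J|)$. Under (C) put $H=u(L)+\sqrt{u(L)}$ and
$R=\sum_{i=1}^T(|\epsilon_i|-H)_+$. Since $(y-H)_+\le e^{y-H}$,
$$
  P(R>L)\le C_0Te^{-H}/L=o(T/A(L)),
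$$
and on $\{R\le L\}$ the left side of (\ref{Alarm}) is at most $HQ_h(|J|)+\|K\|_\infty L/h$.

In (i) take $x$ with $Q(x)<c$. In (ii) take $x<c/\|K\|_\infty$, and note that
$Q_h(d)\le\|K\|_\infty d/h$ and $HL\sim h$. In both cases, for large $h$, (\ref{Alarm}) forces
$|J|\ge xL$, except on an event of probability $o(T/A(L))$. Markov's inequality and
Lemma~\ref{Local}(iii) with $g=rx/(r+1)$ give
$$
  \sup_{\calP}P(N_h\le T)\le\Bigl(\frac{\gamma g^{-r}}{x-g}+o(1)\Bigr)\frac{T}{A(L)}
  =(x^{-r-1}+o(1))\frac{T}{A(L)} .
$$
By Lemma~\ref{Blocks}, $\ARL(N_h)\ge(1-o(1))A(xL)$.

Under (M), take any $P_h\in\calP$ and define a measure on $[0,S]$ by
$$
  \pi_h(\cdot)=\frac{A(h)}{T}\,P_h\bigl(N_h\le T,\ \min\{|J|/h,S\}\in\cdot\,\bigr).
$$
As $hv^p=A(h)$, H\"older's inequality turns (\ref{Alarm}) into
$$
  \sum_{i=1}^T|\epsilon_i|^p\ge A(h)\Bigl(\frac{c-e_h}{Q_h(|J|)}\Bigr)^p .
$$
The left side has expectation at most $T$. By (\ref{Riemann}), for every $0<\delta<c$ and
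all large $h$,
$$
  \int\Bigl(\frac{c-\delta}{Q(x)+\delta}\Bigr)^p\pi_h(dx)\le1 .
$$
Hence the masses of the $\pi_h$ are bounded. Letting $\delta\downarrow0$, we see that every
weak limit point has no atom at $0$ and satisfies the second condition in (\ref{LP}). It
satisfies the first by Lemma~\ref{Local}(iii). Thus $\limsup\pi_h([0,S])\le\Lambda$, and
Lemma~\ref{Blocks} applies with $\lambda=\Lambda$.

\emph{Upper bounds.} In (i) take $x$ with $Q(x)>c$, and in (ii) take $x>c/\|K\|_\infty$.
Apply Lemma~\ref{Bursts} to one constant burst of length $d=\lfloor xL\rfloor$, height
$(1-\delta)u(L)$ and rate $\lambda=1/A(xL)$. By (\ref{DefA}), $\alpha(k)\le a(k)$ for all $k$.
The tail condition is clear under (B), and under (C)
$$
  Ee^{|\epsilon_0|}-1\le\lambda d\,e^{(1-\delta)u(L)}=O(e^{-\delta u(L)})\to0 .
$$
The burst raises $|\widehat m_{nh}|$ to $(1-\delta)u(L)Q_h(d)$ within $W=O(h)$ steps. For
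small $\delta$ and large $h$ this exceeds $cv$. In (i) that follows from (\ref{Riemann}).
In (ii) it follows from $Q_h(d)\sim\|K\|_\infty d/h$, which holds because $K$ is
right-continuous and $d=o(h)$. Since $\lambda W\to0$, we obtain
$\ARL(N_h)\le(1+o(1))A(xL)$. This proves (i) and (ii).

Under (M) let $\pi$ satisfy (\ref{LP}). Discard its mass near $0$, move the rest to the left
onto a fine grid in $(0,S]$, and multiply by a factor slightly below $1$. With an arbitrarily
small loss of mass we obtain a finite sum $\sum\pi_j\delta_{x_j}$ which satisfies the first
condition in (\ref{LP}) and $\sum\pi_j(c'/Q(x_j))^p<1$ for some $c'>c$. Let
$d_j=\lfloor x_jh\rfloor$ and $\lambda_j=\pi_j/A(h)$. By the case of equality in H\"older's
inequality there is a burst $y^{(j)}$ of length $d_j$ which raises $|\widehat m_{nh}|$ to $c'v$
within $O(h)$ steps and has $\sum_t|y^{(j)}_t|^p=A(h)(c'/Q_h(d_j))^p$. The process of
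Lemma~\ref{Bursts} then satisfies (M) for large $h$, and
$$
  \alpha(k)\le\frac{h}{A(h)}\sum_j\pi_j(x_j-k/h)_+\le\frac{h}{A(h)}\,\gamma(k/h)^{-r}=a(k).
$$
So $\ARL(N_h)\le(1+o(1))A(h)/\sum\pi_j$, which proves $\ARL(N_h)\sim A(h)/\Lambda$.

If $K$ is non-increasing, then $Q(x)^{p'}=\int_0^xK^{p'}$ is concave, and so $Q^{-p}$ is
convex. By Jensen's inequality, (\ref{LP}) remains true when all mass of $\pi$ is moved to its
mean. Consequently
$\Lambda=\sup_x\min\{x^{-r-1},(Q(x)/c)^p\}=\ell^{-r-1}$.
\end{proof}

\section{Minimax kernels}
\label{Optimal}

We now hold the guarantee fixed and minimize the delay. Let $m_0:[0,\infty)\to[0,\infty)$ be
continuous, where $m_0(0)>0$ is allowed. For a fixed change-point $q\ge1$ let
$$
  Y_n=v\,m_0([n-q]/h)\eins(n\ge q)+\epsilon_n .
$$

\begin{definition}
A family $(N_h)$ of linear rules, with weights depending on $h$ in an arbitrary way, is
\emph{calibrated} if $\liminf_h\ARL(N_h)/A(L)\ge1$. Its \emph{normed delay} is
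$$
  \rho(N)=\inf\Bigl\{\rho\ge0:\ \sup_{P\in\calP}P(N_h-q>\rho h)\to0\Bigr\}.
$$
The \emph{minimax normed delay} is the infimum of $\rho(N)$ over all calibrated families.
A calibrated family attaining it is called \emph{minimax}.
\end{definition}

Thus the required run length determines $L$, and with it the time unit $h$. The bandwidth is
still free, because $\calK$ is closed under dilations. For $K\in\calK$ put
$$
  \Psi(\rho)=\int_0^\rho K(z)m_0(\rho-z)\,dz .
$$
By Lemma~\ref{Local}(i) and (ii), $\widehat m_{nh}/v-\Psi([n-q]_+/h)\to0$ in probability,
uniformly in $P\in\calP$ and in $n\le q+\rho h$, for each $\rho$. The rules $N_h(K,cv)$
therefore satisfy
\begin{equation}
\label{Delay}
  \inf\{\rho:\Psi(\rho)\ge c\}\le\rho(N)\le\inf\{\rho:\Psi(\rho)>c\},
\end{equation}
in agreement with the limit found by Steland (2005a). All lower bounds for general linear
rules rest on the next lemma.

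\begin{lemma}
\label{Window}
Let $(N_h)$ be calibrated, $0<x<1$ and $\rho>0$. Then
$$
  \limsup_{h\to\infty}\ \max_I\ L^{1/p}u(L)\Bigl(\sum_{j\in I}|w_j|^{p'}\Bigr)^{1/p'}\le1,
$$
where $I$ ranges over the sets of $d=\lfloor xL\rfloor$ consecutive lags beginning in $[0,\rho h]$.
\end{lemma}

\begin{proof}
Otherwise there are $\delta\in(0,1)$ and, along a subsequence, windows $I$ and vectors
$y\in\R^d$ with
$$
  \|y\|_p=(1-\delta)L^{1/p}u(L), \qquad \sum_tw_{n-t}\,y_t>1 \quad\text{for } n=\max I .
$$
Apply Lemma~\ref{Bursts} with $\lambda=\theta/A(L)$, where
$\theta=\min\{x^{-r-1},(1-\delta)^{-1}\}>1$. The mixing condition holds since
$\lambda\le1/A(xL)$. Under (M), $E|\epsilon_0|^p\le\theta(1-\delta)^p\le1$. Conditions (B) and
(C) are checked as in the proof of Theorem~\ref{MainARL}. Hence
$\ARL(N_h)\le(1+o(1))A(L)/\theta$ along the subsequence, a contradiction.
\end{proof}

We first treat light tails. Let
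$$
  M(\rho)=\max\Bigl\{\sum_{j=1}^km_0(s_j):\ k\ge1,\ s_j\in[0,\rho],\
  |s_i-s_j|\ge1\text{ for }i\ne j\Bigr\}.
$$
For non-decreasing $m_0$ this is $M(\rho)=\sum_{0\le j\le\rho}m_0(\rho-j)$.
Let $\varphi_\delta$ be the triangular probability density on $[0,\delta]$. A \emph{comb} is
a kernel
$$
  K(z)=\sum_{j=1}^k\varphi_\delta(z-z_j), \qquad z_j\ge0,\quad |z_i-z_j|\ge1\ \text{ for } i\ne j .
$$

\begin{theorem}
\label{Comb}
Assume {\rm(S1)} with {\rm(B)} or {\rm(C)}. Suppose that
$$
  \rho^*=\inf\{\rho:M(\rho)\ge1\}
$$
is finite and that $M(\rho)>1$ for $\rho>\rho^*$.
\begin{itemize}
\item[(i)] The minimax normed delay is $\rho^*$, and combs come arbitrarily close to it.
\item[(ii)] There is one family of comb rules, with teeth at the lags $0,h,2h,\dots$, which is
minimax for all such $m_0$ that are non-decreasing.
\item[(iii)] Let $m_0$ be strictly increasing with $m_0(0)=0$. Then the weights of every
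minimax family satisfy
$$
  v\sum_{j\ge0}|w_j|\,\delta_{j/h}\ \longrightarrow\ \delta_0+\delta_1+\delta_2+\cdots
  \qquad\text{vaguely on } [0,\rho^*).
$$
\end{itemize}
\end{theorem}

\begin{remark}
By {\rm(ii)}, neither the shape nor the size of an increasing drift has to be known.
By {\rm(iii)}, the comb form is necessary. In particular, no fixed kernel attains $\rho^*$ for
these drifts.
\end{remark}

\begin{proof}
(i) Let $\rho<\rho^*$ and let $(N_h)$ be calibrated. Define $M_x$ like $M$, with the separation
$1$ replaced by $x$. By compactness and the continuity of $m_0$, $M_x(\rho)\to M(\rho)<1$ as
$x\uparrow1$. So we can choose $x<1$ and $\delta>0$ such that $(1+\delta)M_{d/h}(\rho)<1$ for
large $h$, where $d=\lfloor xh\rfloor$. Put $\omega_j=v|w_j|/(1+\delta)$ for $0\le j\le\rho h$.
By Lemma~\ref{Window}, for large $h$ any $d$ or fewer consecutive $\omega_j$ have sum at most $1$.

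We now use systematic sampling (Madow, 1949). Lay half-open intervals of lengths
$\omega_0,\omega_1,\dots$ end to end. Select $j$ if the $j$-th interval meets $U+\Z$, where $U$
is uniform on $[0,1)$. Then $j$ is selected with probability $\omega_j$. If $i<j$ are both
selected, then $\omega_i+\dots+\omega_j>1$, and hence $j-i\ge d$. For the error process
$\epsilon\equiv0$, which belongs to $\calP$, and for $n\le q+\rho h$, it follows that
$$
  \Bigl|\sum_{i=1}^nw_{n-i}Y_i\Bigr|
  \le(1+\delta)\,E\sum_{j\le n-q,\ j\text{ selected}}m_0([n-q-j]/h)
  \le(1+\delta)M_{d/h}(\rho)<1 .
$$
Thus $N_h>q+\rho h$ for large $h$, and $\rho(N)\ge\rho^*$.

Conversely, let $\rho>\rho^*$. Choose points $s_j$ as in the definition of $M(\rho)$ and $c$
with $1<c<\sum m_0(s_j)$. Let $K$ be the comb with $z_j=\rho-s_j$. For every $t$,
$$
  \int_t^{t+1}K(z)\,dz=\int\varphi_\delta(y)\,\#\{j:t\le y+z_j<t+1\}\,dy\le1 .
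$$
So $Q(1)<c$, and $N_h(K,cv)$ is calibrated by Theorem~\ref{MainARL}(i). Moreover,
$$
  \Psi(\rho+\delta)=\sum_j\int_0^\delta\varphi_\delta(y)\,m_0(s_j+\delta-y)\,dy>c
$$
for small $\delta$. By (\ref{Delay}) the normed delay is at most $\rho+\delta$.

(ii) Let $K^{(k)}(z)=\sum_{j=0}^k\varphi_{1/k}(z-j)$ and $c_k=1+1/k$. By Theorem~\ref{MainARL}(i)
and Lemma~\ref{Local} there are $h_k\uparrow\infty$, not depending on $m_0$, such that the
following holds for $h\ge h_k$. The rule $N_h(K^{(k)},c_kv)$ has guaranteed run length at least
$(1-1/k)A(h)$. Under every $P\in\calP$, with probability at least $1-1/k$, the errors contribute
at most $v/k$ in absolute value to $\widehat m_{nh}$ for all $n\le q+kh$. And the weights
$h^{-1}\varphi_{1/k}(i/h-j)$, $i\ge0$, of each tooth have sum at least $1-1/k$.

Use this rule for $h_k\le h<h_{k+1}$. The resulting family is calibrated. Let $m_0$ be
non-decreasing, $\rho>\rho^*$ and $k>\rho+2$. At time $q+\lceil(\rho+1/k)h\rceil$ the drift
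contributes at least $(1-1/k)M(\rho)v$, which exceeds $(c_k+1/k)v$ for large $k$. Hence the
normed delay is at most $\rho^*$.

(iii) Here $M$ is continuous, so $M(\rho^*)=1$. Denote the measures on the left by $\nu_h$ and
the one on the right by $\nu^*$. By Lemma~\ref{Window} the $\nu_h$ are locally bounded. Let $\nu$
be a vague limit point on $[0,\infty)$. If $t<k$ for an integer $k$, then $k$ windows with $x$ close
to $1$ cover all lags up to $t'h$ for some $t'>t$. Therefore
$$
  \nu([0,t])\le\lfloor t\rfloor+1=\nu^*([0,t]), \qquad t\ge0 .
$$
For $\epsilon\equiv0$ we have $(N_h-q)/h\to\rho^*$, by minimaxity and the proof of (i). Evaluating
the filter at time $N_h$ gives $\int f\,d\nu\ge1=\int f\,d\nu^*$ for the continuous function
$f(z)=m_0([\rho^*-z]_+)$. On the other hand,
$$
  \int f\,d\nu^*-\int f\,d\nu=\int_0^{\rho^*}\bigl(\nu^*([0,t])-\nu([0,t])\bigr)\,d(-f)(t),
$$
and $f$ is strictly decreasing on $[0,\rho^*]$. The integrand thus vanishes on a dense set, and
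by right-continuity on $[0,\rho^*)$.
\end{proof}

Under (S2) the distance $L$ between the teeth is small compared with $h$, and the sum $M$ is
replaced by an integral.

\begin{theorem}
\label{Flat}
Assume {\rm(S2)}. Suppose that the equation
$$
  \int_0^{\rho^*}m_0(s)\,ds=1
$$
has a unique solution. Then the minimax normed delay is $\rho^*$. It is attained by
$N_h(K,\|K\|_\infty)$ for every $K\in\calK$ which equals its maximum on an interval $[0,\rho]$
with $\rho>\rho^*$, in particular by a uniform kernel.
\end{theorem}

\begin{proof}
These rules are calibrated by Theorem~\ref{MainARL}(ii), and their normed delay is $\rho^*$ by
(\ref{Delay}). Now let $(N_h)$ be calibrated, $\rho<\rho^*$ and $\int_0^\rho m_0<x<1$. Divide the
lags into windows of length $d=\lfloor xL\rfloor=o(h)$. By Lemma~\ref{Window}, on each window
beginning in $[0,\rho h]$ the sum of the $|w_j|$ is at most $(1+o(1))/u(L)\sim d/(xh)$. For
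$\epsilon\equiv0$, the uniform continuity of $m_0$ on $[0,\rho]$ yields
$$
  \max_{n\le q+\rho h}\Bigl|\sum_{i=1}^nw_{n-i}Y_i\Bigr|\le\frac1x\int_0^\rho m_0(s)\,ds+o(1),
$$
which is less than $1$ for large $h$.
\end{proof}

Under a moment condition the optimal weights reflect the shape of the drift. Let $m_0$ be strictly
increasing, and put $f_\rho(z)=m_0(\rho-z)$ for $0\le z<\rho$ and $f_\rho(z)=0$ for $z\ge\rho$.
Let $\mu_\rho=0$ if $\rho\le1$. For $\rho>1$ define $\mu_\rho>f_\rho(1)$ by
\begin{equation}
\label{Floor}
  \int_0^1(\mu_\rho-f_\rho(z))_+\,dz=\int_1^\rho f_\rho(z)\,dz .
\end{equation}
The same levelling appears in the $k$-support norm of Argyriou, Foygel and Srebro (2012).

\begin{theorem}
\label{Moment}
Assume {\rm(S1)} with {\rm(M)}, and let $m_0$ be strictly increasing. The equation
$$
  \int_0^1\max\{f_{\rho^*}(z),\mu_{\rho^*}\}^p\,dz=1
$$
has a unique solution $\rho^*$, and the following holds.
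\begin{itemize}
\item[(i)] Among calibrated rules $N_h(K,cv)$ with $K$ non-increasing on $[0,\infty)$, the smallest
normed delay is $\rho^*$. It is attained by $c=1$ and
$$
  K^*(z)=\max\{m_0(\rho^*-z),\mu_{\rho^*}\}^{p-1}, \qquad 0\le z<\rho^*,
$$
with $K^*=0$ elsewhere.
\item[(ii)] If $\int_0^1m_0^p\ge1$, then $K^*(z)=m_0(\rho^*-z)^{p-1}$, and this rule is minimax
among all linear rules.
\end{itemize}
\end{theorem}

\begin{remark}
For $p=2$, part {\rm(ii)} shows that the time-reversed drift of Steland (2005a) is minimax whenever
detection takes no longer than $L$. For $\int_0^1m_0^p<1$ we have not determined the optimum over
kernels which are not monotone.
\end{remark}

\begin{proof}
Write $\tilde f_\rho=\max\{f_\rho,\mu_\rho\}$ and $V(\rho)=(\int_0^1\tilde f_\rho^{\,p})^{1/p}$.
Both $f_\rho$ and the right side of (\ref{Floor}) increase with $\rho$, hence so do $\mu_\rho$ and
$\tilde f_\rho$. Since $\int_0^1\tilde f_\rho=\int_0^\rho m_0$, the function $V$ is continuous and
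increases strictly from $0$ to $\infty$. So $\rho^*$ is well defined.

Let $K$ be non-increasing. By Theorem~\ref{MainARL}(iii), the rule is calibrated if and only if
$\ell\ge1$, that is, $Q(1)\le c$. For $\rho>1$, (\ref{Floor}) gives
$$
  \int_1^\rho Kf_\rho\le K(1)\int_0^1(\tilde f_\rho-f_\rho)\le\int_0^1K(\tilde f_\rho-f_\rho).
$$
By H\"older's inequality, for every $\rho$,
$$
  \Psi(\rho)\le\int_0^1K\tilde f_\rho\le Q(1)V(\rho).
$$
For a calibrated rule this is less than $c$ if $\rho<\rho^*$. For $K=K^*$ and $\rho=\rho^*$ all these
inequalities are equalities and $Q(1)=1$. As $\Psi$ is then strictly increasing, (i) follows from
(\ref{Delay}).

In (ii) we have $\rho^*\le1$ and $\mu_{\rho^*}=0$. Let $\rho<x<\rho^*$ and $\epsilon\equiv0$. By
H\"older's inequality and Lemma~\ref{Window}, a calibrated filter is bounded in absolute value by
$(\int_0^\rho m_0^p)^{1/p}+o(1)<1$ up to time $q+\rho h$.
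\end{proof}

We end this section by showing that the comb remains optimal at faster mixing rates, including the
geometric rate.

\begin{theorem}
\label{Fast}
Assume {\rm(C)}, and replace the mixing bound by $a(x)=\exp(-\kappa x^r)$. Put $L=h$, $A(h)=1/a(h)$ and
$v=u(h)=\kappa h^r$. Then parts {\rm(i)} and {\rm(iii)} of Theorem~\ref{Comb} hold, with teeth consisting
of single observations.
\end{theorem}

\begin{proof}
Lemma~\ref{Window} remains true. In its proof take $\lambda=2/A(h)$. Then $\lambda d\le a(d)$ for large
$h$, which gives the mixing condition, and $\lambda d\,e^{(1-\delta)v}\to0$. The lower bound in (i) and
part (iii) used nothing else.

For the upper bound take $\rho>\rho^*$, $s_1,\dots,s_k$ and $c>1$ as before. Put
$i_j=\lfloor(1+2\delta)(\rho-s_j)h\rfloor$ and signal when $|\sum_jY_{n-i_j}|>cv$, omitting indices below
$1$. For small $\delta$ the normed delay is at most $(1+2\delta)\rho$, since the errors contribute
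$O_P(1)$ uniformly in $\calP$. For large $h$ the lags are at least $(1+\delta)h$ apart. A false alarm at time
$n$ requires non-negative integers $y_j\le|\epsilon_{n-i_j}|$ with sum $\lceil cv-k\rceil$. By the mixing
inequality and (C), its probability is at most
$$
  \theta=(cv+1)^k\bigl(C_0^ke^{k-cv}+ke^{-(1+\delta)^rv}\bigr)=o(1/A(h)).
$$
Hence $EN_h\ge\sum_{n\ge0}(1-n\theta)_+\ge1/(2\theta)$, and the rule is calibrated.
\end{proof}

\section{Examples}
\label{Examples}

The following cases show how much the choice of the kernel matters at an equal guarantee.

\begin{example}
Consider bounded errors and a jump, $m_0\equiv\theta\in(0,1)$, where $1/\theta$ is not an integer. Then
$M(\rho)=\theta(\lfloor\rho\rfloor+1)$, and Theorem~\ref{Comb} gives
$$
  \rho^*=\lfloor1/\theta\rfloor .
$$
A calibrated non-increasing kernel has $Q(1)\le c$ and $\Psi(\rho)\le\theta c\max\{1,\rho\}$, so its
normed delay is at least $1/\theta$. For $\theta$ slightly above $1/2$, a comb with two teeth is almost
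twice as fast as every such kernel.
\end{example}

\begin{example}
For a linear drift, $m_0(s)=\theta s$, Theorem~\ref{Comb} gives
$$
  \rho^*=\min_{k\ge1}\Bigl\{\frac{1}{k\theta}+\frac{k-1}{2}\Bigr\}.
$$
If $\theta=1/3$, then $\rho^*=2$. The uniform kernel has normed delay $\sqrt6\approx2.45$. The kernel
$(\rho-z)_+$, which reverses the drift at its own detection time $\rho$, needs the threshold $\rho-1/2$.
Its delay solves $\rho^3/9=\rho-1/2$, so $\rho\approx2.71$.

Now let $\alpha(k)\le e^{-\kappa k}$, assume {\rm(C)}, and consider a trend $\vartheta(n-q)$ of fixed slope
$\vartheta>0$. This is Theorem~\ref{Fast} with $\theta=\vartheta/\kappa$. The smallest delay of a linear
rule with guaranteed run length $A$ is asymptotically
$$
  \log A\cdot\min_{k\ge1}\Bigl\{\frac{1}{k\vartheta}+\frac{k-1}{2\kappa}\Bigr\}.
$$
\end{example}

\begin{example}
Assume {\rm(S2)} and $m_0(s)=\theta s^\beta$ with $\beta>0$. The uniform kernel attains
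$\rho^*=([\beta+1]/\theta)^{1/(\beta+1)}$. The time-reversed kernel $(\rho-z)_+^\beta$ needs the threshold
$\rho^\beta$. Its delay is larger by the factor
$$
  \Bigl(\frac{2\beta+1}{\beta+1}\Bigr)^{1/(\beta+1)},
$$
which is $\sqrt{3/2}$ for a linear drift.
\end{example}

\begin{example}
Suppose that only the variance is bounded, so $p=2$, and let $m_0(s)=\theta s$. For $\theta\ge\sqrt3$ the
triangular kernel $(\rho^*-z)_+$ is minimax. For $1/2<\theta<\sqrt3$ we have $1<\rho^*<2$, and the best
non-increasing kernel is a triangle with a floor,
$$
  K^*(z)=\theta\max\{\rho^*-z,\ 2(\rho^*-1)\}, \qquad 0\le z<\rho^* .
$$
For $\theta\le1/2$ it is uniform, and $\rho^*=\sqrt{2/\theta}$.
\end{example}

\end{document}
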